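# A Short Proof of the FedPAC Trade-off between Privacy, Utility and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of the FedPAC framework (Zhang, Huang, Fan, Chen and Yang, 2023) bounds the utility loss of a federated client by privacy leakage and sample size. Its original proof combines a covering estimate for polytopes, a decomposition into conditional expectations and two concentration inequalities. We prove it from the triangle inequality and Hoeffding's inequality alone. For a given model no covering is needed, and we obtain a stronger bound that is free of the dimension. One further paragraph treats models that depend arbitrarily on the training data, with an explicit value for the constant whose existence the theorem asserts. An example shows that this constant must in general be enlarged for such models.

**Keywords:** Federated learning, PAC learning, Privacy leakage, Trade-off, Hoeffding's inequality

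## 1. Introduction

A client in federated learning (FL) protects its data by distorting what it uploads. Distortion improves *privacy* and may damage *utility*, while the number of samples needed to control the damage measures *efficiency*. Zhang et al. (2023a), cited below as FedPAC, relate these three quantities in their main result, Theorem 5.3. It states that, with probability at least $1-\eta-\sum_j\gamma^{(j)}$,

$$
\epsilon_u^{(k)}\le \frac{CL}{K}\sum_{j=1}^K\frac{2D}{c_a}\left(1-\epsilon_p^{(j)}+\sqrt{\frac{\ln(1/\gamma^{(j)})}{\epsilon_e^{(j)}}}\right)+M\sqrt{\frac{2N\ln 2+2\ln(1/\eta)}{\epsilon_e^{(k)}}}. \tag{1}
$$

Here $\epsilon_u$, $\epsilon_p$ and $\epsilon_e$ are utility loss, privacy leakage and sample size. The constant $L$ compares two measures of distortion. The number $N=(2d)^{2D/\lambda^2+1}$ comes from covering the data at a scale $\lambda$. The remaining constants are defined below.

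The form of (1) suggests that a covering argument is essential. However, at $N=1$ its last term is exactly Hoeffding's two-sided bound for a single function, and for a given model only one function has to be controlled. Likewise, the reconstruction error dominates the distortion on every outcome. When the size of the distortion is fixed, an expectation therefore replaces the concentration argument for privacy.

Our contributions are the following.

- We give a short, self-contained proof of (1) for every $N\ge1$ (Theorem 5.1). It covers both given and trained models.
- For a given model and distortion, we remove $N$ and every $\gamma^{(j)}$ from the bound (Corollary 6.1).
- We account for a term $C\lambda$ that the original proof drops without justification. It is unnecessary for a given model. For a trained model it can be absorbed into $L$, but it cannot simply be omitted (Proposition 5.2).

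Section 2 fixes the setting and Section 3 reviews earlier work. Sections 4 and 5 treat the attacker and the protector, and Section 6 compares the proofs. The whole proof of the main theorem is in Appendices B and C.

## 2. Preliminary

### 2.1 Learning scenario setting

There are $K$ clients. Client $j$ holds $m_j$ labelled points $Z_i^{(j)}=(X_i^{(j)},Y_i^{(j)})$ from a bounded subset $\mathcal Z$ of a Euclidean space. Let $\mathcal L$ be the loss and $\nabla\mathcal L$ its gradient in the parameter. A round that starts at $w\in\mathbb R^d$ has three steps.

- Client $j$ computes $g^{(j)}=\frac1{m_j}\sum_i\nabla\mathcal L(w,X_i^{(j)},Y_i^{(j)})$.
- It uploads $\widetilde g^{(j)}=g^{(j)}+\delta^{(j)}$.
- After aggregation and decoding the clients hold $\theta+\delta$, where $\theta$ is the unprotected model.

The *uplink* and *two-way distortion extents* are

$$
\Delta_{\rm up}^{(j)}=\|\delta^{(j)}\|,\qquad \Delta_{\rm two}=\|\delta\|.
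$$

We write $\overline\Delta_{\rm up}=\frac1K\sum_j\Delta_{\rm up}^{(j)}$. All sets and functions are measurable, and hypotheses on random quantities hold almost surely.

### 2.2 Threat model

The server is semi-honest and knows the labels. It runs $T$ steps of a reconstruction algorithm, and $X_{t,i}^{(j)}$ denotes its estimate of $X_i^{(j)}$ at step $t$. As in FedPAC, each upload corresponds to *distorted features* $\widetilde X_i^{(j)}$, meaning that

$$
\widetilde g^{(j)}=\frac1{m_j}\sum_i\nabla\mathcal L(w,\widetilde X_i^{(j)},Y_i^{(j)}).
$$

The second attack phase studied in FedPAC plays no part in (1).

### 2.3 Main Results

FedPAC introduces $\theta$ as a vector in $\mathbb R^d$ and does not say whether it may depend on the sample. We treat both possibilities.

1. **Q:** Does (1) hold for a given model?

   **A:** Yes, exactly as printed, for every $L$ with $\Delta_{\rm two}\le L\overline\Delta_{\rm up}$. **See Theorem 5.1(a).**

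2. **Q:** Does (1) hold for a model trained on the sample?

   **A:** Yes, with an explicit larger $L$. **See Theorem 5.1(b).**

3. **Q:** Can that enlargement be avoided?

   **A:** No. The claim for all trained models and all $L$ with $\Delta_{\rm two}\le L\overline\Delta_{\rm up}$ is false. **See Proposition 5.2.**

## 3. Related Work

### 3.1 Privacy-utility-efficiency trade-off

Zhang et al. (2022) study the trade-off through distances between distributions. The definitions used here are those of FedPAC. Our Lemma 4.1 is the triangle-inequality computation from its Appendix B, written as one chain and separated from the concentration step. Related bounds on leakage in terms of distortion appear in Zhang et al. (2023b) and in Zhang, Xu and Chen (2024). We know of no later proof of (1).

### 3.2 Generalization through partitions

The closest work on the utility side is the robustness theorem of Xu and Mannor (2012), which contains the last term of (1). Its proof splits the risk into conditional expectations over cells and applies the Bretagnolle–Huber–Carol inequality. Yi et al. (2021) give a bound of this type with the same expression for $N$, and FedPAC follows the same route. That route leaves an additive term $C\lambda$.

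Part (a) of our theorem replaces the route by the textbook bound for a single hypothesis (Hoeffding, 1963). Part (b) keeps the partition of Xu and Mannor and uses two standard devices. One is approximation by a step function, as in More et al. (2026, Lemma 13). The other is a union bound over sign patterns. This is the usual proof of the Bretagnolle–Huber–Carol inequality, and Xu and Mannor use a version of it for Markovian samples. None of these devices is new. Our contribution is to show how few of them (1) requires.

## 4. On the Reconstruction Error of the Attacker

**Definition 4.1 (Privacy Leakage).** Put

$$
R_i^{(j)}=\frac1T\sum_{t=1}^T\frac{\|X_{t,i}^{(j)}-X_i^{(j)}\|}{D},\qquad R^{(j)}=\frac1{m_j}\sum_{i=1}^{m_j}R_i^{(j)}.
$$

The privacy leakage of client $j$ is $\epsilon_p^{(j)}=1-\mathbb E R^{(j)}$.

Below, $D,c_a,c_b,c_2$ are positive constants.

**Assumption 4.1.** Any two features $x,x'$ satisfy $\|x-x'\|\le D$. For every label $y$,

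$$
c_a\|\nabla\mathcal L(w,x,y)-\nabla\mathcal L(w,x',y)\|\le\|x-x'\|\le c_b\|\nabla\mathcal L(w,x,y)-\nabla\mathcal L(w,x',y)\|.
$$

**Assumption 4.2.** For every client $j$ we have $\Delta_{\rm up}^{(j)}\ge 2c_2c_b/(c_a\sqrt T)$ and

$$
\frac1{m_j}\sum_{i=1}^{m_j}\sum_{t=1}^T\big\|\nabla\mathcal L(w,X_{t,i}^{(j)},Y_i^{(j)})-\nabla\mathcal L(w,\widetilde X_i^{(j)},Y_i^{(j)})\big\|\le c_2\sqrt T.
$$

**Assumption 4.3.** Either $\Delta_{\rm two}$ is nonrandom, or for each $j$ the errors $R_1^{(j)},\dots,R_{m_j}^{(j)}$ are independent.

**Remark.** The main theorem of FedPAC inherits these assumptions from its privacy bound, Theorem 4.1 there. The first two are the hypotheses of that bound, in the form its proof uses. That proof also needs the independence in Assumption 4.3, because it applies Hoeffding's inequality to these errors. Allowing a nonrandom $\Delta_{\rm two}$ instead only relaxes the requirement.

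The following lemma involves no probability. It is proved in Appendix B.

**Lemma 4.1 (Distortion Forces Reconstruction Error).** *Under Assumptions 4.1 and 4.2, every client satisfies* $\Delta_{\rm up}^{(j)}\le\frac{2D}{c_a}R^{(j)}$.

## 5. On the Utility Loss of the Protector

Fix a client $k$, and write $m=m_k$ and $Z_i=Z_i^{(k)}$. The points $Z_1,\dots,Z_m$ are i.i.d. with law $P$. The law, the loss and the constants $M,N,\eta$ may depend on $k$.

**Definition 5.1 (Utility Loss and Training Efficiency).**

$$
\epsilon_u^{(k)}=\Big|\mathbb E_{Z\sim P}\,\mathcal L(\theta+\delta,Z)-\frac1m\sum_{i=1}^m\mathcal L(\theta,Z_i)\Big|,\qquad \epsilon_e^{(j)}=m_j.
$$

The constant $C$ in (1) is the Lipschitz constant used in Appendix D of FedPAC.

**Assumption 5.1.** The loss is $C$-Lipschitz in the parameter, and $\mathcal L(\theta+\delta,\cdot)$ is $C$-Lipschitz on $\mathcal Z$.

### 5.1 Trade-off for General Protection Mechanisms

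**Theorem 5.1 (Utility, Privacy and Efficiency Trade-off).** *Let Assumptions 4.1–4.3 and 5.1 hold. Suppose that constants $M$ and $L_0$ satisfy*

$$
\max_i|\mathcal L(\theta+\delta,Z_i)|\le M,\qquad \Delta_{\rm two}\le L_0\overline\Delta_{\rm up}.
$$

*Let $N\ge1$. Then there is a constant $L$ with $\Delta_{\rm two}\le L\overline\Delta_{\rm up}$ such that, for all $\eta,\gamma^{(1)},\dots,\gamma^{(K)}\in(0,1)$, inequality (1) holds with probability at least $1-\eta-\sum_j\gamma^{(j)}$. The constant can be chosen as follows.*

**(a)** *If $\theta+\delta$ is a given vector, or more generally is independent of $(Z_1,\dots,Z_m)$, then $L=L_0$ works.*

**(b)** *Let $\theta$ and $\delta$ depend on the data in any way. Fix a partition of $\mathcal Z$ into at most $N$ cells of diameter at most $r$. If there is more than one cell, suppose that $|\mathcal L(\theta+\delta,\cdot)|\le M$ on all of $\mathcal Z$. Then every constant $L$ with*

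$$
\Delta_{\rm two}+r\le L\overline\Delta_{\rm up} \tag{2}
$$

*works. One such constant is $L=L_0+rc_a\sqrt T/(2c_2c_b)$.*

The proof is in Appendix C.

**Remark.** FedPAC assumes $\Delta_{\rm two}=\Theta(\Delta_{\rm up}^{(j)})$ for each client, which implies our hypothesis on $L_0$. Its value of $N$ is at least $1$, and the partition with one cell is always available. Hence Theorem 5.1 contains the original statement. Finer partitions give smaller values of $L$. The bound on all of $\mathcal Z$ that they require is also used in the original proof, where conditional means of the loss are bounded by $M$.

### 5.2 On the Price of Dependence

Neither condition on dependence can be removed from part (a). The examples are given in Appendix D and are not needed for the proof of Theorem 5.1.

**Proposition 5.2.**

**(i)** *Fix $L\ge1$, $\lambda>0$ and $\eta,\gamma^{(1)}\in(0,1)$. There is a one-client instance of the general hypotheses of Theorem 5.1, with $\Delta_{\rm two}=\Delta_{\rm up}^{(1)}<\lambda$ and with $\theta$ trained by gradient descent, in which (1) with $N=(2d)^{2D/\lambda^2+1}$ fails for every sample.*

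**(ii)** *Theorem 5.1(a) is false without Assumption 4.3.*

### 5.3 Randomization Mechanism and Homomorphic Encryption Mechanism

For randomization, FedPAC takes $\Delta_{\rm two}=\Delta_{\rm up}^{(j)}$ and cells of size $r=(1+\rho)\Delta_{\rm two}$. Whenever $N$ such cells suffice, (2) holds with $L=2+\rho$. This is the factor in its Theorem 5.4. For a given model, part (a) lowers the factor to $1$.

For homomorphic encryption, $\Delta_{\rm two}=0$. Step 1 of Appendix C uses no assumption on the attacker. It bounds $\epsilon_u^{(k)}$ by $Cr$ plus the last term of (1), which is the form of FedPAC's Theorem 5.6. For a given model the term $Cr$ disappears.

## 6. Discussions

The table lists what each proof uses in addition to Hoeffding's inequality and the triangle inequality.

| Ingredient | FedPAC | Theorem 5.1(a) | Theorem 5.1(b) |
|---|---|---|---|
| Covering estimate for polytopes | yes | no | no |
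| Conditional expectations over cells | yes | no | no |
| Bretagnolle–Huber–Carol inequality | cited | no | replaced by (5) |
| Partition and Lipschitz continuity in the data | yes | no | yes |
| Concentration of reconstruction errors | yes | only for random $\Delta_{\rm two}$ | only for random $\Delta_{\rm two}$ |

**Implications for sample complexity.** The shorter proof also gives a sample size that does not involve the dimension.

**Corollary 6.1 (Private PAC Learning).** *In Theorem 5.1(a), suppose that $\Delta_{\rm two}$ is nonrandom, and put $\kappa=\frac{2CDL_0}{c_aK}\sum_j(1-\epsilon_p^{(j)})$. With probability at least $1-\eta$,*

$$
\epsilon_u^{(k)}\le\kappa+M\sqrt{\frac{2\ln(2/\eta)}{m}}.
$$

*In particular, $\Pr(\epsilon_u^{(k)}\le\alpha)\ge1-\eta$ whenever $\alpha>\kappa$ and $m\ge2M^2\ln(2/\eta)/(\alpha-\kappa)^2$.*

## 7. Conclusion and Future Work

The FedPAC trade-off follows from one deterministic estimate for the attacker and from Hoeffding's inequality. A partition is useful only when the model depends on the sample, and its cost is then explicit in $L$. It remains to find natural conditions that replace Assumption 4.3 when the size of the distortion is random and the attack couples the samples.

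## Appendix A. Notations

| Notation | Meaning |
|---|---|
| $w,\ \theta,\ \theta+\delta$ | starting, unprotected and protected models |
| $R^{(j)}$ | normalized reconstruction error for client $j$ |
| $\overline\Delta_{\rm up},\ \Delta_{\rm two}$ | mean uplink distortion and two-way distortion |
| $C,\ M$ | Lipschitz constant and bound of the loss |
| $D,\ r$ | diameter bounds for the features and for a cell |

## Appendix B. Analysis for Lemma 4.1

*Proof.* Omit the index $j$. Put $\phi_i(x)=\nabla\mathcal L(w,x,Y_i)$, and let $\operatorname{avg}$ denote the average over $i$ and $t$. Then

$$
\begin{aligned}
c_a\Delta_{\rm up}&=c_a\big\|\operatorname{avg}\big(\phi_i(\widetilde X_i)-\phi_i(X_i)\big)\big\|\le\operatorname{avg}\|\widetilde X_i-X_i\|\\
&\le\operatorname{avg}\|X_{t,i}-X_i\|+c_b\operatorname{avg}\|\phi_i(X_{t,i})-\phi_i(\widetilde X_i)\|\\
&\le DR+\frac{c_bc_2}{\sqrt T}\le DR+\frac{c_a}{2}\Delta_{\rm up}.
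\end{aligned}
$$

The first two inequalities use the triangle inequality and Assumption 4.1. The last two use Assumption 4.2. Rearranging proves the lemma. ∎

## Appendix C. Analysis for Theorem 5.1 and Corollary 6.1

We use one external result.

**Hoeffding's inequality** (Hoeffding, 1963, Theorem 2). *Let $\overline W$ be the mean of $m$ independent random variables with values in a fixed interval of length $b$. For $0<\beta<1$,*

$$
\Pr\left[\overline W-\mathbb E\overline W>b\sqrt{\frac{\ln(1/\beta)}{2m}}\right]\le\beta.
$$

*Proof of Theorem 5.1.* In case (a) set $r=0$, so that (2) holds in both cases. In case (b), the stated example of $L$ satisfies (2) by the lower bound in Assumption 4.2. Let $s$ be the last term of (1), and put

$$
f=\mathcal L(\theta+\delta,\cdot),\qquad G(h)=\frac1m\sum_{i=1}^mh(Z_i)-\int h\,dP.
$$

**Step 1: utility.** We show that, with probability at least $1-\eta$,

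$$
\epsilon_u^{(k)}\le C\Delta_{\rm two}+|G(f)|\le C(\Delta_{\rm two}+r)+s. \tag{3}
$$

The first inequality always holds, since $|f(Z_i)-\mathcal L(\theta,Z_i)|\le C\Delta_{\rm two}$. For the second, Hoeffding's inequality with $b=2M$ and $\beta=2^{-N}\eta$ gives

$$
\Pr[G(h)>s]\le2^{-N}\eta\quad\text{for each fixed }h\text{ with }|h(Z_1)|\le M\text{ almost surely}. \tag{4}
$$

In case (a), condition on $\theta+\delta$ and apply (4) to $f$ and $-f$. Since $2\cdot2^{-N}\le1$, this proves (3).

In case (b), let $A_1,\dots,A_n$ be the nonempty cells. On each cell let $\bar f$ be the midpoint of the infimum and supremum of $f$ there. Then $|f-\bar f|\le Cr/2$, so $|G(f)|\le Cr+|G(\bar f)|$. If $n=1$, then $G(\bar f)=0$. Otherwise $|\bar f|\le M$, and linearity of $G$ gives

$$
|G(\bar f)|\le M\sum_{l=1}^n|G(\mathbf 1_{A_l})|=\max_{\sigma\in\{-1,1\}^n}G\Big(M\sum_{l=1}^n\sigma_l\mathbf 1_{A_l}\Big). \tag{5}
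$$

The maximum runs over at most $2^N$ fixed functions. By (4) it exceeds $s$ with probability at most $\eta$, which proves (3).

**Step 2: privacy.** By (2) and Lemma 4.1,

$$
\Delta_{\rm two}+r\le\frac LK\sum_{j=1}^K\frac{2D}{c_a}R^{(j)}. \tag{6}
$$

If $\Delta_{\rm two}$ is nonrandom, take expectations in (6). This replaces each $R^{(j)}$ by $1-\epsilon_p^{(j)}$. Otherwise, by Assumption 4.3, each $R^{(j)}$ is a mean of independent variables in $[0,1]$. Hoeffding's inequality then gives

$$
R^{(j)}\le1-\epsilon_p^{(j)}+\sqrt{\frac{\ln(1/\gamma^{(j)})}{2m_j}}\quad\text{for all }j,
$$

except with probability at most $\sum_j\gamma^{(j)}$. In either case, substituting into (3) and adding the failure probabilities proves (1). ∎

*Proof of Corollary 6.1.* Use (3) with $N=1$ and $r=0$, together with the expectation of (6). Solving for $m$ gives the second claim. ∎

## Appendix D. Analysis for Proposition 5.2

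*Proof of (i).* We construct a loss for which one gradient step memorizes the observed labels.

**Data.** Let $V$ be a maximal subset of the ball of radius $2$ in $\mathbb R^q$ with pairwise distances at least $1$. The unit balls around $V$ cover that ball, so comparing volumes gives $n:=|V|\ge2^q$. Put

$$
\mathcal Z=[0,1]\times V,\qquad d=q+1,\qquad D=5,\qquad m=2^{q-1},
$$

and let $P$ be uniform on $\{0\}\times V$.

**Loss.** Write $V=\{y_1,\dots,y_n\}$, and put $a(y_l)=(m+1)^{-l}$ and $\tau=2m(m+1)^n$. For every sample, $u=\frac\tau m\sum_ia(Y_i)$ is a positive even integer. The digits of $u/2$ in base $m+1$ are the label counts, so $u$ determines the set $S(u)$ of observed labels.

For each $y\in V$ choose a continuously differentiable $\psi_y:\mathbb R\to\mathbb R$ with $|\psi_y'|\le1$ and $\psi_y'(0)=-a(y)$, such that

$$
\psi_y(u)=\mathbf 1[y\notin S(u)],\qquad\psi_y'(u)=0\qquad\text{for every attainable }u.
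$$

This is possible because the nodes are at least $2$ apart and the prescribed values differ by at most $1$. Define

$$
\mathcal L(w,x,y)=\psi_y(w_1)+w_2x.
$$

Its gradient is $(\psi_y'(w_1),x,0,\dots,0)$, so Assumption 4.1 holds with $c_a=c_b=1$.

**Training and protection.** A gradient step of size $\tau$ from the origin reaches $w=(u,0,\dots,0)$, where the empirical gradient vanishes. Consider the next round, with step size $1$, so that $\theta=w$. Let $h=\min\{\lambda/2,\,1/(8L)\}$ and $\delta^{(1)}=he_2$, where $e_2$ is the second coordinate vector.

Then $\delta=-he_2$, and $\Delta_{\rm two}=\Delta_{\rm up}^{(1)}=h$ is nonrandom. Moreover,

$$
\mathcal L(\theta+\delta,x,y)=\mathbf 1[y\notin S(u)]-hx.
$$

Thus $M=1$ is valid on all of $\mathcal Z$, and Assumption 5.1 holds with $C=2$.

**Attack.** Take $\widetilde X_i=h$, $T=2$, $X_{1,i}=0$ and $X_{2,i}=h$. Assumption 4.2 holds with $c_2=h/\sqrt2$, and $D(1-\epsilon_p^{(1)})=h/2$.

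**Failure of (1).** Every sample has $\epsilon_u^{(1)}=1-|S(u)|/n\ge1/2$. As $q\to\infty$, the number $N$ grows polynomially and $m$ grows exponentially. The right side of (1) therefore tends to $2Lh\le1/4$, and (1) fails for large $q$. ∎

**Remark.** For $\lambda\ge5$ a single cell covers $\mathcal Z$, so the failure is due to the omitted term $C\lambda$. For $\lambda\le1/10$ it persists when that term is restored. Thus the formula for $N$ cannot replace an actual partition in Theorem 5.1(b).

*Proof of (ii).* Take one client, a single label, features in $[1,2]$ and $\mathcal L(w,x)=wx$. Let every $X_i$ equal $1$. A step of size $1$ from $w=1$ gives $\theta=0$. Let $\delta^{(1)}=\xi$ and $\delta=-\xi$, where $\xi=1$ with probability $0.1$ and $\xi=0.01$ otherwise.

Put $\widetilde X_i=1+\xi$, $T=2$, $X_{1,i}=0.99+\xi$ and $X_{2,i}=1+\xi$. All other hypotheses of Theorem 5.1(a) hold with

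$$
c_a=c_b=D=L_0=1,\qquad C=M=2,\qquad c_2=0.01/\sqrt2.
$$

Here $\epsilon_u^{(1)}=\xi$ and $1-\epsilon_p^{(1)}\le\mathbb E\xi=0.109$. For fixed $N$, the limit of the right side of (1) as $m\to\infty$ is at most $0.436$. Hence (1) fails with probability at least $0.1$ for large $m$. This contradicts the stated confidence whenever $\eta+\gamma^{(1)}<0.1$. ∎
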